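# Active Sampling for Entity Matching: A Short Proof of the Guarantees

Claude

*Autonomous unpublished manuscript*

Bellare, Iyengar, Parameswaran and Rastogi showed that an active learner for 0-1 loss can be used to approximately maximize recall under a precision constraint, at the cost of a factor $O(\log^2 n)$ in labels. With the IWAL learner, this gives sublinear label complexity when the noise is low. Their proof searches the slopes of a convex hull and reweights the data by rejection sampling.

We show that the IWAL bound needs neither step. It follows from one call to the learner and the triangle inequality, the factor drops to $O(\log n)$, and their constrained problem is solved exactly. A second short argument gives the factor $O(\log n)$ for an arbitrary learner.

Additional Key Words and Phrases: entity matching, active learning, precision constraint, disagreement coefficient

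## 1. INTRODUCTION

In entity matching, a classifier must decide which of $n$ candidate pairs of records are duplicates. Labels are expensive, so it is natural to learn the classifier actively. Duplicates are rare, however, and a classifier that finds none of them still has small 0-1 loss. For this reason, [Arasu et al. 2010] proposed maximizing recall subject to a lower bound on precision.

[Bellare et al. 2013], which we call BIPR, reduced this problem to active learning under 0-1 loss. Their main theorem (Theorem 3.4 there) says that the reduction uses $O(\log^2 n)$ times the labels of IWAL [Beygelzimer et al. 2010]. Their Theorems 3.1–3.3 give the same factor for any black-box learner and describe the classifier returned. The proof lists the possible slopes of a planar convex hull and searches the list for a Lagrange multiplier. It then simulates each weighted problem by rejection sampling and bounds the number of labels thrown away.

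Our starting point is that the constrained optimum itself has small 0-1 loss. It therefore lies in a small ball around any accurate classifier. The members of this ball disagree on few points, and we can afford to label all of them.

**Contributions and Outline:**

- We prove the IWAL bound with factor $O(\log n)$, using no convex hull, multiplier or reweighting (Sec. 3.1). The output is an exact optimum of the problem that BIPR solve approximately.
- We prove the black-box statement, also with factor $O(\log n)$, independently of the first proof (Sec. 3.2). Here we keep the idea of binary search from BIPR. Where they discard an example, we give it a random label, so there are no wasted labels to account for.

Sec. 2 fixes the model, Sec. 3.3 states the combined theorem, and Sec. 4 discusses earlier work. One assertion of BIPR, that the optimum always lies on the boundary of the hull, is false. We give a counterexample in Sec. 3.2.

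## 2. BACKGROUND

### 2.1. Notation

Let $X$ be a pool of $n\ge4$ points in $\mathbb R^d$ with hidden labels $y(x)\in\{\pm1\}$. Let $H$ be the finite set of linear classifiers restricted to $X$. As in BIPR, $H$ contains the all-positive classifier and the all-negative classifier $h_\emptyset$. We write $\log$ for $\log_2$.

Let $tp(h)$, $fp(h)$ and $fn(h)$ be the numbers of true positives, false positives and false negatives of $h$, each **divided by $n$**. The fraction of positives is $p=tp(h)+fn(h)$. Recall is $tp/p$, and precision is $tp/(tp+fp)$, taken to be $1$ for $h_\emptyset$. For $t\in[0,1]$ put

$$\mathrm{err}=fn+fp,\qquad \ell_t=t\cdot fn+(1-t)\cdot fp,\qquad m(t)=\min(t,1-t).$$

Let $\mathrm{dist}(g,h)$ be the fraction of $X$ on which $g$ and $h$ differ, and let $\mathrm{Ball}(h,r)=\{g\in H:\mathrm{dist}(g,h)\le r\}$. Then

$$m(t)\,\mathrm{err}(h)\le \ell_t(h)\le \mathrm{err}(h),\qquad \mathrm{dist}(g,h)\le \mathrm{err}(g)+\mathrm{err}(h).\tag{1}$$

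**Problem.** Fix a threshold $\tau\in(0,1]$ and put $\beta=1-\tau$. Call $h$ *feasible* if its precision is at least $\tau$, that is, if $\tau\cdot fp(h)\le\beta\cdot tp(h)$. Substituting $tp=p-fn$ turns this into

$$\ell_\beta(h)\le \beta p=\ell_\beta(h_\emptyset).\tag{2}$$

PROBLEM 1 (RECALLWEIGHTED, from BIPR). *Given $\alpha\in[0,1]$, minimize $\ell_\alpha(h)$ over the feasible $h\in H$.*

Maximizing recall is the case $\alpha=1$. The main theorem of BIPR takes $\alpha=1-1/\log n$, and its proof needs $\tau\in(0,1)$ to be constant.

Algorithm 1 of BIPR tests $O(\log n)$ classifiers for feasibility, and their label bounds do not charge for these tests. We use the same convention and also make $O(\log n)$ tests.

**Pareto-optimality.** Let $I$ be the closed interval between $\alpha$ and $\beta$. For $t\in I$, the loss $\ell_t$ is a convex combination of $\ell_\alpha$ and $\ell_\beta$. If $h$ minimizes such a loss among feasible classifiers, then it is Pareto-optimal in both senses used by BIPR. First, a classifier with smaller $\ell_\alpha$ and smaller $\ell_\beta$ would be feasible and have smaller $\ell_t$. Second, so would one with higher recall and higher precision, because

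$$0\le \ell_t(h_\emptyset)-\ell_t(h)=tp(h)\left(1-\frac{1-t}{\mathrm{precision}(h)}\right).$$

### 2.2. Active Learning

A *black-box* $B$ reads $n$ independent examples from a distribution on $X\times\{\pm1\}$ whose marginal on $X$ is uniform. It requests some of their labels and returns a member of $H$.

Fix $\delta\in(0,1/2]$. We say that $B$ has *accuracy* $\eta$ if, outside a failure event of probability at most $\delta$, its output has 0-1 loss within $\eta$ of the best in $H$. Its *label complexity* $L$ bounds the expected number of requests. Here and below, failed runs are not charged.

Let $h^*$ minimize $\mathrm{err}$, and put $\nu=\mathrm{err}(h^*)$. For $V\subseteq H$, let $\mathrm{DIS}(V)$ be the set of points on which some two members of $V$ differ. The disagreement coefficient [Hanneke 2007] is

$$\theta=\sup_{r>0}\frac{|\mathrm{DIS}(\mathrm{Ball}(h^*,r))|}{rn}\ \ge 1 .$$

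The one result on active learning that we import is the one BIPR import.

THEOREM 2.1 (IWAL [Beygelzimer et al. 2010, Theorems 2 and 3]). *Let $C=\log(|H|/\delta)$. On the true labels, IWAL has accuracy $O(\sqrt{C\log n/n})$ and label complexity $O(\Lambda)$, where*

$$\Lambda=\theta\nu n+\theta\sqrt{Cn\log n}+\theta C\log^3 n .$$

BIPR quote this bound with $C$ and the last term suppressed.

## 3. OUR LEARNING ALGORITHMS

We describe two algorithms. LOCALIZE gives the IWAL bound, and BISECTION gives the bound for an arbitrary black-box.

### 3.1. The LOCALIZE Algorithm

The algorithm learns one accurate classifier, estimates its error, and labels every point on which nearby classifiers disagree. Assume $\alpha,\beta\in(0,1)$, and put

$$\kappa=\frac1{m(\alpha)\,m(\beta)},\qquad s=\left\lceil\sqrt{n\ln(1/\delta)}\,\right\rceil.$$

> **ALGORITHM 1: LOCALIZE**
>
> 1. Run $B$ once on the true labels, obtaining $h_0$.
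> 2. Label $s$ independent uniform points. Let $M$ be the number of mistakes of $h_0$ on them, and set $u=2(M+\ln(1/\delta))/s$.
> 3. Let $V=\mathrm{Ball}(h_0,(\kappa+1)u)$. Label every point of $R=\mathrm{DIS}(V)$.
> 4. Return a feasible member of $V$ with least $\ell_\alpha$, or $h_\emptyset$ if there is none.

THEOREM 3.1. *Suppose $B$ has accuracy $\eta$ and label complexity $L$ on the true labels. With probability at least $1-2\delta$, LOCALIZE returns an exact optimum of RECALLWEIGHTED. It makes $O(\log n)$ feasibility tests and has label complexity*

$$L+O\big(\kappa\theta\,(\nu n+\eta n+s)\big).$$

PROOF. Given $h_0$, we have

$$\mathbb E\,e^{-M}=\big(1-(1-e^{-1})\,\mathrm{err}(h_0)\big)^s\le e^{-s\,\mathrm{err}(h_0)/2}.$$

By Markov's inequality, $\mathrm{err}(h_0)\le u$ except with probability $\delta$. Assume that this holds and that $B$ succeeded.

*The ball contains every optimum.* Let $g$ be an optimum, and let $f$ minimize $\ell_\beta$ over $H$. By (2), $f$ is feasible, so $\ell_\alpha(g)\le\ell_\alpha(f)$. Also $\ell_\beta(f)\le\ell_\beta(h_0)$. Applying (1) to these two inequalities gives

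$$\mathrm{err}(g)\le\frac{\mathrm{err}(f)}{m(\alpha)}\le\frac{\mathrm{err}(h_0)}{m(\alpha)\,m(\beta)}\le\kappa u .$$

Hence $\mathrm{dist}(g,h_0)\le(\kappa+1)u$, and $g\in V$.

*The labels on $R$ suffice for Step 4.* Every $h\in V$ agrees with $h_0$ outside $R$. So the labels on $R$ determine $\ell_t(h)-\ell_t(h_0)$ for every $t$, and we can sort $V$ by $\ell_\alpha$ and by $\ell_\beta$. By (2), the feasible members form an initial segment of the second order. Since $\ell_\beta$ takes at most $(n+1)^2$ values, binary search finds this segment with $O(\log n)$ tests.

*The set $R$ is small.* By (1), $\mathrm{dist}(h_0,h^*)\le2u$. Thus $V\subseteq\mathrm{Ball}(h^*,(\kappa+3)u)$, and $|R|\le\theta(\kappa+3)un$. Finally, for any successful output $h_0$,

$$\mathbb E[\,un\mid h_0]=2n\,\mathrm{err}(h_0)+\frac{2n\ln(1/\delta)}{s}\le 2(\nu+\eta)n+2s .$$

Adding the $L+s$ labels of Steps 1 and 2 gives the bound. □

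With Theorem 2.1 and $\kappa=O(\log n)$, this already gives the main label bound of BIPR, with one logarithm to spare.

### 3.2. The BISECTION Algorithm

We next give a bound that refers only to the black-box and not to $\theta$. Any $\alpha\in[0,1]$ and $\tau\in(0,1]$ are allowed.

**Relabeling.** For $t\in[0,1]$, put $w(1)=t$ and $w(-1)=1-t$. The procedure SOLVE$(t)$ runs $B$ on uniform points of $X$. When $B$ requests the label of $x$, we query $y(x)$. We report it with probability $w(y(x))$, and otherwise report a fair coin toss. This device comes from agnostic boosting [Kalai and Kanade 2009; Feldman 2010].

In this subsection, $\eta$ and $L$ bound the accuracy and label complexity of $B$ on these inputs. BIPR likewise measure their black-box on the modified inputs it receives.

LEMMA 3.2. *SOLVE$(t)$ has label complexity at most $L$. With probability at least $1-\delta$, it minimizes $\ell_t$ over $H$ to within $\eta$.*

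PROOF. Each request costs one label. The 0-1 loss of $h$ on the reported labels is

$$\mathbb E\big[w(y)\,\mathbf 1(h(x)\ne y)\big]+\tfrac12\,\mathbb E\big[1-w(y)\big].$$

The first term is $\ell_t(h)$, and the second does not depend on $h$. □

For example, Theorem 3.3 of BIPR assumes that $B$ exactly minimizes empirical error. Such a box has $\eta=O(\sqrt{(d+\log(1/\delta))/n})$ by the standard VC bound [Shalev-Shwartz and Ben-David 2014, Theorem 6.8].

> **ALGORITHM 2: BISECTION**
>
> 1. Set $a=\alpha$ and $h'=$ SOLVE$(a)$. If $h'$ is feasible, return it.
> 2. Set $b=\beta$ and $h=$ SOLVE$(b)$. If $h$ is infeasible, replace it by $h_\emptyset$.
> 3. While $|a-b|\ge n^{-2}$, let $t=(a+b)/2$ and $g=$ SOLVE$(t)$. Set $(b,h)=(t,g)$ if $g$ is feasible, and $(a,h')=(t,g)$ otherwise.
> 4. Return $h$.

To compare with BIPR, plot each classifier at $(\ell_\alpha,\ell_\beta)$. This is their embedding up to an affine change of each axis. Call the lower-left boundary of the convex hull the *frontier*. Its points are those that minimize $\ell_t$ for some $t\in I$.

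THEOREM 3.3. *Let $K=2\log n+3$. BISECTION makes at most $K$ calls to $B$ and $K$ tests, has label complexity at most $KL$, and returns a feasible classifier. With probability at least $1-K\delta$, the following hold.*

*(i) If it stops in Step 1, its output minimizes $\ell_\alpha$ over $H$ to within $\eta$. Otherwise, the output $h$ and the infeasible $h'$ minimize $\ell_b$ and $\ell_a$ respectively to within $\eta$, where $|a-b|<n^{-2}$.*

*(ii) Suppose SOLVE is exact, as Theorem 3.2 of BIPR assumes. Then the output is Pareto-optimal and lies on the frontier. If an optimum lies on the frontier, the output is optimal or shares an edge with it. If an optimum is a vertex of the frontier, the output is optimal.*

PROOF. The loop runs at most $2\log n+1$ times, which gives the counts. By Lemma 3.2, all calls succeed with probability at least $1-K\delta$. By (2), the replacement in Step 2 can only lower $\ell_\beta$. So at every stage $h$ is a feasible $\eta$-minimizer of $\ell_b$, and $h'$ is an infeasible $\eta$-minimizer of $\ell_a$. This proves (i) and the first claim of (ii). For the rest, we may assume that the algorithm reaches Step 4.

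For any two classifiers, the difference of their values of $n\ell_t$ is $tA+(1-t)A'$, where $A,A'$ are integers with $|A|+|A'|\le n$. An isolated zero of this function is a fraction with denominator at most $n$. Distinct such fractions are at least $n^{-2}$ apart, so the final interval between $a$ and $b$ contains at most one. Let $c$ be that fraction, or any point of the interval if there is none.

Both $h$ and $h'$ minimize $\ell_c$, since a classifier beating either one at $c$ would give an isolated zero elsewhere in the interval. The segment $hh'$ therefore lies in one edge of the frontier.

Along the frontier, $\ell_\beta$ weakly increases as $\ell_\alpha$ decreases. Let $g$ be a feasible classifier on the frontier with $\ell_\alpha(g)<\ell_\alpha(h)$. By (2), $\ell_\beta(g)<\ell_\beta(h')$, so $g$ lies strictly between $h$ and $h'$. Thus $g$ is on the same edge as $h$ and is not a vertex. □

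**On Optimality.** Theorem 3.2 of BIPR also asserts that the optimum always lies on the boundary of the hull. For a counterexample, take eight points on a line, with a constant second feature, labeled

$$+\;+\;-\;+\;-\;+\;+\;-$$

Linear classifiers select prefixes and suffixes. For $\tau=3/4$, the feasible (false positive, true positive) counts are $(0,0)$, $(0,1)$, $(0,2)$ and $(1,3)$. The last is the unique optimum for every $\alpha>1/2$. It is interior to the triangle formed by the attainable counts $(0,2)$, $(2,5)$ and $(1,0)$, and the embedding is an invertible affine image of these counts. So the condition in (ii) is needed. LOCALIZE finds interior optima as well.

### 3.3. Overall Approach

THEOREM 3.4 (OVERALL LABEL COMPLEXITY). *Let $\tau\in(0,1)$ be constant, and let $\alpha=1-1/\log n$.*

*(a) With IWAL as its black-box, LOCALIZE has label complexity $O(\Lambda\log n)$. With probability at least $1-2\delta$, its output is a Pareto-optimal exact solution of RECALLWEIGHTED, and its recall is within $O(1/\log n)$ of the best recall of any feasible classifier.*

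*(b) With any black-box, BISECTION has label complexity $O(\log n)$ times that of the black-box, and its output has the guarantees of Theorem 3.3.*

PROOF. Part (b) is Theorem 3.3. For (a), apply Theorem 3.1 with $\kappa=\log n/m(\beta)=O(\log n)$. By Theorem 2.1, both $L$ and $\theta(\nu n+\eta n+s)$ are $O(\Lambda)$. Pareto-optimality follows from Sec. 2.1.

Let $h$ be the output and let $g$ be feasible. Then $fp(g)\le\beta p/\tau$, so

$$\alpha\, fn(h)\le\ell_\alpha(h)\le\ell_\alpha(g)\le\alpha\, fn(g)+(1-\alpha)\beta p/\tau .$$

Dividing by $\alpha p$ gives $\mathrm{recall}(h)\ge\mathrm{recall}(g)-\beta/(\tau(\log n-1))$. □

The bound in (a) is sublinear when $d$ and $\delta$ are fixed, $\theta$ is bounded and $\nu=o(1/\log n)$. Part (a) is not an instance of (b), because relabeling adds noise and Theorem 2.1 concerns the true labels. To meet both label bounds with one algorithm, alternate the label requests of the two and return the first answer. This costs at most twice the smaller count, plus one.

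**On Efficiency.** As written, LOCALIZE enumerates $H$, which has size $n^{O(d)}$. If the guarantee of Theorem 3.3(ii) is enough, the oracle that IWAL already requires can replace the enumeration. That oracle minimizes weighted error, optionally with the prediction at one point prescribed.

Using the predictions of $h_0$ as labels, one oracle call per point decides membership in $R$. Label $R$, and fill in the remaining labels with those of $h_0$. Under both the true and the filled-in labels, $h_0$ has error at most $u$. By (1), under either labeling, every minimizer of $\ell_t$ with $t\in I$ has error at most $u/m(t)\le\kappa u$, and so lies in $V$. On $V$ the two versions of $\ell_t$ differ by a constant. One oracle call on the filled-in labels is therefore an exact SOLVE$(t)$, and BISECTION runs with no further labels.

## 4. RELATED WORK

We group the earlier work by the role it plays here.

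**Active learning for entity matching.** The precision-constrained objective is from [Arasu et al. 2010]. The theorem we reprove, the problem RECALLWEIGHTED, the choice $\alpha=1-1/\log n$ and the binary search over weighted problems are due to BIPR. Theirs is the only earlier proof of the theorem that we know. [Tao 2018] studies entity matching with monotone classifiers, measuring the number of mistakes.

**Active learning for general classification.** Querying only where plausible classifiers disagree goes back to [Cohn et al. 1994] and, with noise, to [Balcan et al. 2009]. Bounding that region through the triangle inequality and $\theta$ is the argument of [Hanneke 2007]. LOCALIZE applies it once, to a ball wide enough to contain the constrained optimum.

The closest later work is [Jain and Jamieson 2019], which maximizes the true positive rate under a false discovery constraint. It also uses the fact that points of agreement cancel in comparisons. That algorithm eliminates classifiers over many rounds and is not a black-box reduction. Unlike BIPR and this paper, it pays for the labels needed to certify the constraint.

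**Weighted and constrained losses.** Solving constrained problems through weighted ones is classical [Everett 1963], and [Narasimhan et al. 2022] develop the approach for general functions of the confusion matrix. [Juba and Le 2019] relate precision and recall to 0-1 loss. The rejection sampling in BIPR follows [Zadrozny et al. 2003]. Lemma 3.2 is the relabeling of [Kalai and Kanade 2009; Feldman 2010] with class-dependent weights. The correspondence between class-dependent noise and weighted loss also appears in [Natarajan et al. 2013].

## 5. CONCLUSION

The precision constraint is a bound on a weighted error, so the constrained optimum has error at most $O(\log n)$ times that of any classifier. One run of IWAL, followed by labeling one disagreement region, therefore recovers it exactly. For an arbitrary black-box, random relabeling makes each weighted problem cost a single run of the learner. Both arguments replace the factor $O(\log^2 n)$ by $O(\log n)$.
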